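# The Critical Dimension of Bayes Estimates in Multivariate Semiparametric Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** A linear model with $p$-dimensional observations, an intercept and at least one further regressor is analysed under a Dirichlet prior for the errors and a normal-Wishart prior for the parameters. Bunke showed that the posterior is a mixture indexed by partitions of the sample. We determine which of its terms matter in large samples. The design is assumed bounded with a nondegenerate limit. The errors have a nonsingular covariance matrix and a bounded density $g$, with $\int |x|^4g^2<\infty$ if $p\ge4$. The posterior merges in total variation with the parametric normal-Wishart posterior if and only if $p\ge5$. The logarithm of the distance is then of order $n^{1-4/p}$, with a Weibull limit law. For $p=4$ the rescaled posterior of the slopes converges to a random discrete distribution built from a Poisson process, and the Bayes estimate is asymptotically more dispersed than least squares. Under normal errors and a mild further design condition, four is the only dimension in which the Bayes estimate of the slopes is inefficient.

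**AMS subject classifications.** Primary 62F15, 62G20; Secondary 62J05, 60G55.

**Key words and phrases.** Multivariate linear model, Dirichlet prior, Bernstein-von Mises theorem, Poisson process, two-sample model.

# 1 Introduction

Let $X_1,\dots,X_n$ be independent row vectors in $R^p$ with unknown distributions $P_i$ and

$$(1.1)\quad E(X_i)=z_iB,\qquad D(X_i)=\Sigma,\qquad z_i=(1,t_i),\quad t_i\in R^q .$$

The known matrix $Z$ with rows $z_i$ has rank $k=q+1$. Bunke (2002) combined a Dirichlet prior for the error distribution with a normal-Wishart prior for the parameters. His Theorems 2.2–2.4 express the posterior, and the Bayes estimates of $B,\Sigma,P_i$, as mixtures over the possible patterns of ties among the errors. In the location-scale model ($q=0$) only one term is present, and he deduced consistency. For $q\ge1$ the number of terms is of order $n^{2q}$, and the behaviour of the mixture for large $n$ was left undetermined.

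The univariate linear model with Dirichlet errors goes back at least to Cifarelli, Muliere and Scarsini (1981), and posterior atoms at coinciding residuals are a known feature of it. Petrone and Raftery (1997) describe related effects of discreteness. Diaconis and Freedman (1986) showed that Dirichlet priors can give inconsistent estimates of location. Bunke and Johannes (2005) studied selfinformative limits, in which one fixed sample is used repeatedly. Bernstein-von Mises theorems for regression are known under priors on smooth error densities (Chae, Kim and Kleijn (2019)), but they do not apply to the undominated model considered here. The posterior in this model is sometimes identified with the parametric posterior when the observations are distinct (see Hjort (2003), section 10.1). This amounts to keeping only the term without ties.

We determine the large-sample behaviour of the whole mixture for every fixed $q\ge1$, under the conditions (C1)–(C4) of section 3. It depends on $p$ through a simple count. A tie between two residuals can be produced by a change of order $n^{-1/2}$ in the slopes if the two errors are within about $n^{-1/2}$ of each other. The number of such pairs is of order $n^{2-p/2}$.

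- For $p\ge5$ there are no such pairs. The term without ties takes over, and we find the exact exponential rate at which it does so.
- For $p=4$ there is a bounded number of such pairs. They carry the posterior, and their randomness remains in the limit of the Bayes estimate.
- For $p\le3$ there are many. They carry the posterior, but under light tails they average out.

The results for $p\ge4$ are the main contribution. They allow heavy tails, for instance Student errors with any number of degrees of freedom above two. We know of no earlier result on this dependence on the dimension. The Poisson approximation for small interpoint distances is due to Silverman and Brown (1978); see also Jammalamadaka and Janson (1986). We prove the version that we need. All proofs are in the appendix.

# 2 Prior and Posterior Distributions

We write $|M|$ for the Euclidean norm of a vector or matrix, and $e[M]=\exp(-\mathrm{tr}M/2)$. For a $k\times p$ matrix $M$, the first row is $M^{(0)}$ and the other $q$ rows form $M^{(1)}$. The matrix with rows $X_i$ is $X$.

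The prior is that of Bunke (2002):

$$(2.1)\quad X_i=z_iA+U_i\Lambda^{-1/2}.$$

Given $G$, the $U_i$ are i.i.d. with distribution $G$, and $G$ is a Dirichlet process with parameter $aN(0,I_p)$, $a>0$. The parameter $\vartheta=(A,\Lambda)$ is independent of these and has density proportional to

$$(2.2)\quad (\det\Lambda)^{r/2}\,e[\Lambda\{S_0+(A-A_0)^t\Gamma_0(A-A_0)\}],$$

where $r>k$ and $S_0,\Gamma_0$ are positive definite. The mean of $G$ affects only the intercept, so the slopes $B^{(1)}$ coincide with $A^{(1)}$.

Let $P_X$ be the posterior of $\vartheta$ and $E_X$ its expectation. Let $\hat B$ be the least squares estimate and $\hat\Sigma=n^{-1}(X-Z\hat B)^t(X-Z\hat B)$. Put $\kappa=a/(a+n)$ and $\bar\kappa=1-\kappa$, and let $\bar z=(1,\bar t)$ be the average of the $z_i$. By the conjugacy of the Dirichlet process (Ferguson (1973); see (2.8), (2.37) and (A.17) in Bunke (2002)), the posterior means of $B,\Sigma,P_i$ are given, with $\dot A=A-\hat B$, by

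$$(2.3)\quad (\tilde B-\hat B)^{(1)}=E_X\dot A^{(1)},\qquad (\tilde B-\hat B)^{(0)}=\kappa E_X\dot A^{(0)}-\bar\kappa\,\bar t\,E_X\dot A^{(1)},$$

$$(2.4)\quad \tilde\Sigma=\frac{a+n}{a+n+1}E_X\big[\kappa\Lambda^{-1}+\bar\kappa\hat\Sigma+\bar\kappa\dot A^t(n^{-1}Z^tZ-\bar\kappa\bar z^t\bar z)\dot A\big],$$

$$(2.5)\quad \tilde P_i=E_X\Big[\kappa N(z_iA,\Lambda^{-1})+\frac{\bar\kappa}{n}\sum_j\delta_{X_j+(z_i-z_j)A}\Big].$$

We need the mixture for $P_X$ in a form that displays the effect of each tie. Let $c$ be a partition of $\{1,\dots,n\}$, and let $j'$ be the smallest element of the block containing $j$. Put

$$J_c=\{j: j\ne j'\},\qquad s=s_c=\#J_c,\qquad n_c=\prod_{\text{blocks}}(\text{block size}-1)!\,.$$

Let $T_c$ and $D_c$ be the matrices with rows $t_j-t_{j'}$ and $X_j-X_{j'}$ $(j\in J_c)$, and let $W_c=(0,T_c)$. Let $\mathcal C$ be the set of partitions with $\operatorname{rank}T_c=s_c$. It contains the partition $c_*$ into singletons, for which we use the index $*$. For $c\in\mathcal C$ define

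$$(2.6)\quad \Delta_c=\Big(\Gamma_0+\sum_{i\notin J_c}z_i^tz_i\Big)^{-1},\qquad A_c=\Delta_c\Big(\Gamma_0A_0+\sum_{i\notin J_c}z_i^tX_i\Big),$$

$$(2.7)\quad R_c=S_0+A_0^t\Gamma_0A_0+\sum_{i\notin J_c}X_i^tX_i-A_c^t\Delta_c^{-1}A_c,$$

$$(2.8)\quad F_c=W_c\Delta_cW_c^t,\quad V_c=D_c-W_cA_c,\quad M_c=V_c^tF_c^{-1}V_c,\quad S_c=R_c+M_c .$$

Empty matrices contribute zero to sums and have determinant one. Put $\bar n=n+r+p+1-k$.

**Theorem 2.1** *For Lebesgue almost all $X$ we have $P_X=\sum_{c\in\mathcal C}\omega_cP_{c,X}\big/\sum_{c\in\mathcal C}\omega_c$, where*

$$(2.9)\quad \omega_c=a^{-s}n_c\Big(\frac{\det\Delta_c}{\det\Delta_*\det F_c}\Big)^{p/2}\Big(\frac{\det S_c}{\det S_*}\Big)^{-\bar n/2}.$$

*Under $P_{c,X}$ the matrix $\Lambda$ is Wishart with $\bar n$ degrees of freedom and scale $S_c^{-1}$. Given $\Lambda$, the matrix $A$ is normal with mean and covariance*

$$(2.10)\quad \tilde A_c=A_c+\Delta_cW_c^tF_c^{-1}V_c,\qquad(\Delta_c-\Delta_cW_c^tF_c^{-1}W_c\Delta_c)\otimes\Lambda^{-1}.$$

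*In particular $W_cA=D_c$ holds $P_{c,X}$-almost surely.*

This is a rearrangement of Bunke's theorems, and we do not claim it as new. We take $n_c$ from Antoniak (1974); formula (2.16) of Bunke (2002) has the factorials of the block sizes instead. The term $P_{*,X}$ is the posterior in the normal linear model.

# 3 Large Samples

From now on $B$ and $\Sigma$ denote fixed true values. The dimensions $p$ and $q\ge1$ and the constants of the prior are fixed, and $n\to\infty$. We always assume:

**(C1)** $|t_i|\le\tau$ for a constant $\tau$, and the empirical distribution of $t_1,\dots,t_n$ converges weakly to a distribution $\mu$ with mean $0$ and covariance $I_q$. The $t_i$ may depend on $n$.

**(C2)** $X_i=z_iB+\varepsilon_i\Sigma^{1/2}$ with $\Sigma$ positive definite. The $\varepsilon_i$ are i.i.d. with mean $0$, covariance $I_p$ and a bounded density $g$.

Any $\mu$ with nonsingular covariance can be normalized as in (C1) by a linear reparametrization, which preserves the form (2.2). For $p\ge4$ we also use:

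**(C3)** $\int|x|^4g(x)^2dx<\infty$.

This holds if the fourth moments are finite, and also if $g(x)=O(|x|^{-4})$. The latter is true for every radially nonincreasing density when $p\ge4$.

Let $\nu$ be the distribution of the difference of two independent vectors with distribution $\mu$. Put

$$(3.1)\quad H=\sqrt n\,(A-\hat B)^{(1)}\Sigma^{-1/2},\qquad \zeta_n=\sqrt n\,(\hat B-B)^{(1)}\Sigma^{-1/2},$$

and let $Q_X$ be the posterior distribution of $H$. The matrix $\zeta_n$ converges in distribution to a standard normal $q\times p$ matrix $\zeta$. Finally let $d_n=\sup_E|P_X(E)-P_{*,X}(E)|$.

**Theorem 3.1** *Assume (C1) and (C2).*

*(a) If $p\le4$, then $d_n\to1$ in probability.*

*(b) If $p\ge5$ and (C3) holds, then for every $x>0$*

$$(3.2)\quad P\big(-2n^{4/p-1}\log d_n>x\big)\to\exp(-\lambda_0x^{p/2}),\qquad \lambda_0=\frac{v_p}{2}\int|w|^p\nu(dw)\int g^2,$$

*where $v_p$ is the volume of the unit ball of $R^p$. Moreover $Q_X\to N(0,I)$ in total variation, in probability, and $\tilde B=\hat B+O_P(n^{-1})$.*

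To describe the critical case, let $\Pi$ be a Poisson process on $R^q\times R^p\times R^p$, independent of $\zeta$, with intensity

$$(3.3)\quad \lambda(dw,dv,du)=\tfrac12\,\nu(dw)\,dv\,g(u)^2du .$$

Let $\xi$ run through the sets of $q$ points of $\Pi$ whose $w$-components are linearly independent. Arrange the components of these points as the rows of matrices $w_\xi,v_\xi,u_\xi$. For $p=4$ put

$$(3.4)\quad h_\xi=w_\xi^{-1}v_\xi,\qquad \gamma_\xi=\frac{\exp\{(|u_\xi|^2-|h_\xi|^2)/2\}}{|\det w_\xi|^{4}},\qquad Q=\frac{\sum_\xi\gamma_\xi\delta_{h_\xi}}{\sum_\xi\gamma_\xi}.$$

Call $f:R^{q\times p}\to R$ a *test function* if it is continuous and $f(h)=O(1+|h|^2)$.

**Theorem 3.2** *Let $p=4$ and assume (C1)–(C3). Then $0<\sum_\xi\gamma_\xi(1+|h_\xi|^2)<\infty$ almost surely, and the following hold.*

*(a) For all test functions $f_1,\dots,f_m$,*

$$\Big(\zeta_n,\int f_1\,dQ_X,\dots,\int f_m\,dQ_X\Big)\Rightarrow\Big(\zeta,\int f_1\,dQ,\dots,\int f_m\,dQ\Big).$$

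*(b) The mean $Y$ of $Q$ is independent of $\zeta$ and is not almost surely zero. We have*

$$(3.5)\quad \sqrt n\,(\tilde B-B)^{(1)}\Sigma^{-1/2}\Rightarrow\zeta+Y,$$

*and $P(|\zeta+Y|\le x)<P(|\zeta|\le x)$ for all $x>0$.*

*(c) For every $\delta>0$ there is an integer $m$ such that, for all large $n$ and with probability at least $1-\delta$, some set of $m$ points has $Q_X$-mass at least $1-\delta$.*

For comparison we treat $p\le3$ under a stronger condition. Let $\rho_n(\delta)$ be the proportion of tuples $(i_1,j_1,\dots,i_q,j_q)$ for which the matrix with rows $t_{j_l}-t_{i_l}$ has a determinant of absolute value in $(0,\delta)$.

**(C4)** $g(x)=O(e^{-\beta|x|^2/2})$ for some $\beta>1-1/k$, and $\lim_{\delta\to0}\limsup_n\rho_n(\delta)=0$.

The second part holds if the $t_i$ belong to a fixed finite set. It also holds for almost every i.i.d. sample from $\mu$.

**Theorem 3.3** *Let $p\le3$ and assume (C1), (C2) and (C4). Then $\int f\,dQ_X\to Ef(\zeta)$ in probability for every test function $f$. In particular $\sqrt n(\tilde B-\hat B)^{(1)}\to0$ in probability.*

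The remaining Bayes estimates are not affected by the critical dimension.

**Theorem 3.4** *Under the assumptions of theorem 3.1(b), 3.2 or 3.3,*

$$(\tilde B-\hat B)^{(0)}=o_P(n^{-1/2}),\qquad \tilde\Sigma=\hat\Sigma+O_P(n^{-1}),$$

*and the bounded Lipschitz distance between $\tilde P_i$ and $P_i$ tends to zero in probability, uniformly in $i$.*

Remark 1: Let the errors be normal, so that the prior guess for $G$ is correct, and let the design satisfy (C1) and the second part of (C4). Then the Bayes estimate of the slopes is asymptotically equivalent to the maximum likelihood estimate if and only if $p\neq4$. The limit (3.4) does not involve $a$, so no fixed choice of $a$ removes the loss.

Remark 2: The exponent in (C3) cannot be lowered. For $p\ge5$ and any design satisfying (C1), there is a density $g$ as in (C2) with $\int|x|^{b}g^2<\infty$ for all $0\le b<4$, such that $d_n\to1$ in probability along a subsequence.

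# 4 The Two-Sample Model

Consider two samples with means $b_1,b_2$ and sizes $n_1,n_2$, where $n_l/n\to\varrho_l>0$. Put $\varrho=\varrho_1\varrho_2$. Condition (C1) holds with $q=1$ if $t_i=-(\varrho_2/\varrho_1)^{1/2}$ in the first sample and $t_i=(\varrho_1/\varrho_2)^{1/2}$ in the second. Then $\nu$ gives mass $\varrho$ to each of $\pm\varrho^{-1/2}$ and the rest to $0$.

By theorem 2.1, the posterior of $b_2-b_1$ consists of a Student component and of atoms at the $n_1n_2$ differences $X_j-X_i$ between the samples. Assume (C2) and (C3).

For $p\ge5$ the total mass of the atoms is $d_n$. It satisfies (3.2) with $\lambda_0=v_p\varrho^{1-p/2}\int g^2$.

For $p=4$ let $(h_l,u_l)$ be the points of a Poisson process on $R^4\times R^4$ with intensity $\varrho^{-1}dh\,g(u)^2du$, independent of $\zeta$. Theorem 3.2 gives

$$(4.1)\quad \sqrt{n\varrho}\,\{(\tilde b_2-\tilde b_1)-(b_2-b_1)\}\Sigma^{-1/2}\Rightarrow\zeta+\frac{\sum_lh_l\,e^{(|u_l|^2-|h_l|^2)/2}}{\sum_le^{(|u_l|^2-|h_l|^2)/2}} .$$

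For normal errors and equal sample sizes, the expected number of $h_l$ with $|h_l|\le x$ is $x^4/8$. With probability $e^{-x^4/8}$, the limiting posterior therefore has no mass within $x$ standard errors of the difference of the sample means.

# 5 Appendix

### 1. Proof of theorem 2.1:

The partition $c$ generated by equalities among the $U_i$ has prior probability proportional to $a^{-s}n_c$. Given $c$, the distinct values are independent $N(0,I)$ (Antoniak (1974)). So, given $c$ and $\vartheta$, the $X_i$ with $i\notin J_c$ follow the normal linear model, and $D_c=W_cA$. The map from $X$ to $((X_i)_{i\notin J_c},D_c)$ is linear with determinant $\pm1$. If $c\notin\mathcal C$, then $D_c$ lies in a proper subspace and $X$ lies in a Lebesgue null set.

Let $c\in\mathcal C$. Completing the square in $A$ shows that $\Lambda$ and $(X_i)_{i\notin J_c}$ have joint density

$$(2\pi)^{sp/2}(\det\Delta_c)^{p/2}(\det\Lambda)^{(n-s+r-k)/2}e[\Lambda R_c],$$

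up to a factor free of $c$. Given these variables, $A$ is $N(A_c,\Delta_c\otimes\Lambda^{-1})$. Hence $D_c=W_cA$ has conditional density

$$(2\pi)^{-sp/2}(\det F_c)^{-p/2}(\det\Lambda)^{s/2}e[\Lambda M_c].$$

The product is a Wishart kernel in $\Lambda$, whose integral is proportional to $(\det\Delta_c/\det F_c)^{p/2}(\det S_c)^{-\bar n/2}$. Bayes' formula gives (2.9). Conditioning the normal law of $A$ on $W_cA=D_c$ gives (2.10). $\square$

The term $c_*$ has a positive density, so all versions of the posterior agree Lebesgue almost everywhere. They therefore agree almost surely under (C2).

### 2. The size of the weights:

The formulas of section 2 are equivariant under $X\mapsto(X-ZB)\Sigma^{-1/2}$, if $A_0$ and $S_0$ are transformed accordingly. We may thus take $B=0$, $\Sigma=I$ and $X_i=\varepsilon_i$. Conditions (C1) and (C2) are assumed throughout.

The letter $K$ denotes constants independent of $n$ and $c$. **All terms $o(1)$, $o_P(1)$ and $O_P(1)$ are uniform in $c\in\mathcal C$.** Inequalities involving them are asserted on events whose probability tends to one.

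For $c\in\mathcal C$, $c\ne c_*$, let $u_c$ be the matrix with rows $X_j$, $j\in J_c$. Let $N_c$ be the union of the blocks with more than one element. Put

$$(A.1)\quad h_c=\sqrt n\,T_c^t(T_cT_c^t)^{-1}D_c,\qquad\gamma_c=a^{-s}n_c\,n^{sp/2}\det(T_cT_c^t)^{-p/2},$$

and $h_*=0$. Then

$$(A.2)\quad \sqrt n(X_j-X_{j'})=(t_j-t_{j'})h_c\qquad(j\in J_c).$$

Let $\Theta_c=T_c^t(T_cT_c^t)^{-1}T_c$, an orthogonal projection which equals $I$ if $s=q$. Let $\psi_n(y)=n\log(1+y/n)$. On $[0,\infty)$ this function is increasing, concave and 1-Lipschitz. It increases with $n$, and $\psi_n(y)\ge\frac12\min(y,n)$.

**Lemma 1:** *For $c\ne c_*$ there are $l_c,y_c\ge0$ such that*

$$(A.3)\quad \log\omega_c=\log\gamma_c+\tfrac12|u_c|^2-\tfrac12l_c+o_P(1)(1+|u_c|^2),$$

$$(A.4)\quad \psi_n(y_c)\le l_c\le y_c,\qquad \sqrt{y_c}=|h_c-\Theta_c\zeta_n|+o_P(1)(1+|h_c|).$$

*For all $c\in\mathcal C$, the expectation $E_{c,X}$ under $P_{c,X}$ satisfies*

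$$(A.5)\quad E_{c,X}\big[n|A-\hat B|^2+\mathrm{tr}\Lambda^{-1}\big]\le O_P(1)(1+|h_c|^2).$$

*Proof.* Since $s\le q$ and the design is bounded, $n\Delta_c=I+o(1)$. So $F_c$ lies between $(1\pm o(1))T_cT_c^t/n$ in the ordering of symmetric matrices, however close $T_cT_c^t$ is to singularity. The factors in (2.9) other than the last thus have product $\gamma_c(1+o(1))$.

Finite variances give $\max_i|X_i|=o_P(\sqrt n)$. Hence $|u_c|^2=o_P(n)$, and both $\sqrt nA_c$ and $\sqrt n\hat B$ equal $n^{-1/2}Z^tX+o_P(1)=O_P(1)$. By (2.7),

$$R_c=S_*-u_c^tu_c+o_P(1),\qquad S_*/n=I+o_P(1),\qquad R_c/n=I+o_P(1).$$

The expansion $\log\det(I+M)=\mathrm{tr}M+O(|M|^2)$ now gives

$$\bar n\log(\det R_c/\det S_*)=-|u_c|^2+o_P(1)(1+|u_c|^2).$$

This proves (A.3) with $l_c=\bar n\log\det(I+R_c^{-1}M_c)$.

Put $y_c=\bar n\,\mathrm{tr}(R_c^{-1}M_c)=(1+o_P(1))\mathrm{tr}M_c$. The eigenvalues of $R_c^{-1}M_c$ are nonnegative, so $\psi_n(y_c)\le\psi_{\bar n}(y_c)\le l_c\le y_c$. Since $V_c=n^{-1/2}T_c(h_c-\sqrt nA_c^{(1)})$ and $\Theta_ch_c=h_c$,

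$$\mathrm{tr}M_c=(1+o(1))\,|h_c-\Theta_c\sqrt nA_c^{(1)}|^2 .$$

This proves (A.4).

Finally, theorem 2.1 gives

$$(\tilde A_c-A_c)^t\Delta_c^{-1}(\tilde A_c-A_c)=M_c,\qquad E_{c,X}\Lambda^{-1}=\frac{S_c}{n+r-k},$$

and $E_{c,X}|A-\tilde A_c|^2\le\mathrm{tr}\Delta_c\,E_{c,X}\mathrm{tr}\Lambda^{-1}$. Together with $\mathrm{tr}M_c\le O_P(1)(1+|h_c|^2)$, these imply (A.5). $\square$

The term $|u_c|^2$ in (A.3) favours ties between large errors. The next lemma shows that for $p\ge4$ large errors are too far apart to profit from it.

**Lemma 2:** *If $p\ge4$ and (C3) holds, then for every $\eta>0$*

$$\max_{i\ne j}\big(|X_i|^2-\eta n|X_i-X_j|^2\big)_+=O_P(1).$$

*Proof.* We may assume $\max_i|X_i|\le\sqrt n$. If the maximum exceeds $L^2$, then some pair $(X_i,X_j)$ lies in

$$\{(x,y):L<|x|\le\sqrt n,\ |x-y|<|x|(\eta n)^{-1/2}\}.$$

For $n\ge4/\eta$ we have $|x|/2\le|y|\le2|x|$ on this set. Using $2g(x)g(y)\le g(x)^2+g(y)^2$, the expected number of such pairs is at most

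$$Kn^2\int_{L/2<|x|\le2\sqrt n}\Big(\frac{|x|}{\sqrt n}\Big)^pg(x)^2dx\le 2^{p-4}K\int_{|x|>L/2}|x|^4g(x)^2dx.$$

This tends to zero as $L\to\infty$. $\square$

In lemmas 3 and 4 assume either $p\ge4$ and (C3), and put $\beta'=0$; or assume $p\le3$ and (C4), and fix $\beta'\in(1-1/k,\beta)$. In both cases $g_1(x)=g(x)e^{\beta'|x|^2/2}$ is bounded and integrable. Put $\Psi_c=\prod_{i\in N_c}e^{\beta'|X_i|^2/2}$.

**Lemma 3:** *For every $\eta\in(0,1)$ and all $c\neq c_*$,*

$$(A.6)\quad \omega_c\le O_P(1)\,\gamma_c\Psi_c\exp\{-(1-\eta)\psi_n(|h_c|^2)/2\}.$$

*Proof.* Write $\psi=\psi_n(|h_c|^2)$ and fix a small $\eta_1>0$. By (A.4), $y_c\ge(1-\eta_1)|h_c|^2-O_P(1)$. The Lipschitz property and concavity of $\psi_n$ give $l_c\ge(1-\eta_1)\psi-O_P(1)$. Hence

$$(A.7)\quad 2\log(\omega_c/\gamma_c)\le(1+\eta_1)|u_c|^2-(1-\eta_1)\psi+O_P(1).$$

Let $p\ge4$. Lemma 2 and (A.2) give $|u_c|^2\le O_P(1)+\eta_1|h_c|^2$. Also $|u_c|^2\le\eta_1n$. Therefore $|u_c|^2\le O_P(1)+2\eta_1\psi$.

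Let $p\le3$, and let $b_c$ be the largest distance between two observations in the same block. If $i$ and $j$ are in the same block, then $|X_j|^2\le(1+\eta_1)|X_i|^2+(1+\eta_1^{-1})b_c^2$. Average over $i$ in the block and sum over $j\in J_c$. Blocks have at most $k$ elements, so

$$|u_c|^2\le(1+\eta_1)(1-1/k)\sum_{i\in N_c}|X_i|^2+Kb_c^2 .$$

If $|h_c|^2\le n$, then $b_c$ is bounded by (A.2). Otherwise $\psi\ge n/2$, while $b_c^2=o_P(n)$. So the last term is at most $O_P(1)+\eta_1\psi$.

In both cases (A.6) follows from (A.7) when $\eta_1$ is small enough. $\square$

**Lemma 4:** *For $c\ne c_*$ and Borel functions $F\ge0$,*

$$(A.8)\quad E\big[\gamma_c\Psi_cF(|h_c|)\big]\le K\int_{R^{sp}}F(|y|)\,dy .$$

*Proof.* Write the expectation as an integral over $(X_i)_{i\in N_c}$, and bound $g_1(X_j)$ by a constant for $j\in J_c$. Replace these $X_j$ by the variable $y=\sqrt n(T_cT_c^t)^{-1/2}D_c$. Then $|y|=|h_c|$, and the Jacobian cancels $\gamma_c$ up to the bounded factor $a^{-s}n_c$. The remaining integrals are integrals of $g_1$. $\square$

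We apply this with $F(x)=(1+x^2)e^{-\eta\psi_n(x^2)}$. Since $\psi_n$ increases with $n$, these functions have a common integrable majorant on $R^{sp}$ for all large $n$.

Call $c\in\mathcal C$ a *matching* if it consists of $q$ pairs and $n-2q$ singletons. Always $\#N_c\le2s\le2q$, and $\#N_c=2q$ only for matchings. So $\mathcal C$ has $O(n^{2q})$ elements, and only $O(n^{2q-1})$ of them are not matchings.

### 3. Close pairs:

Let $\sigma_{ij}$ be independent fair random signs, independent of $X$. Let $\Pi_n$ be the point process on $\{|w|\le2\tau\}\times R^p\times R^p$ with points

$$\eta_{ij}=\big(\sigma_{ij}(t_j-t_i),\ \sigma_{ij}n^{2/p}(X_j-X_i),\ X_j\big),\qquad i<j .$$

**Lemma 5:** *For every $p$, $(\zeta_n,\Pi_n)\Rightarrow(\zeta,\Pi)$, with the vague topology for point measures. With probability tending to one, no two points of $\Pi_n$ in a given compact set have an index in common.*

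*Proof.* Let $\varphi$ be continuous with compact support and $0\le\varphi\le1$, and put $\varphi_{ij}=\varphi(\eta_{ij})$. Then

$$E\varphi_{ij}=\frac1{2n^2}\sum_{\sigma=\pm1}\iint\varphi(\sigma(t_j-t_i),v,u)\,g(u)\,g(u-\sigma n^{-2/p}v)\,dv\,du .$$

Since $g$ is bounded and translation is continuous in $L^1$, replacing the last factor by $g(u)$ causes an error $o(n^{-2})$, uniformly in $i,j$. By (C1), $\sum_{i<j}E\varphi_{ij}\to\int\varphi\,d\lambda$.

Let $\varphi^{[m]}$ be the sum of the products of the $\varphi_{ij}$ over all sets of $m$ distinct pairs. Suppose the pairs in such a set form a graph with $b$ vertices and $\ell$ components. Integrating along a spanning forest bounds the expectation of the product by $Kn^{-2(b-\ell)}$. There are $O(n^b)$ such sets, so they contribute $O(n^{2\ell-b})$. This tends to zero unless the pairs are disjoint. The case $m=2$ proves the second assertion.

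We have $\zeta_n=\zeta_n'+o_P(1)$ with $\zeta_n'=n^{-1/2}\sum t_i^tX_i$, and $\zeta_n'\Rightarrow\zeta$ by Lindeberg's theorem. Consider $m$ disjoint pairs. The $2m$ corresponding terms of $\zeta_n'$ are $O(n^{-1/2})$ in $L^2$, and also pointwise wherever the product of the $\varphi_{ij}$ is nonzero. The other terms are independent of that product. Therefore, for every $\theta\in R^{q\times p}$,

$$E\big[e^{\mathrm i\langle\theta,\zeta_n'\rangle}\varphi^{[m]}\big]\to e^{-|\theta|^2/2}\Big(\int\varphi\,d\lambda\Big)^m\Big/m!\,.$$

The Bonferroni inequality $|\prod(1-\varphi_{ij})-\sum_{m<M}(-1)^m\varphi^{[m]}|\le\varphi^{[M]}$ now yields

$$E\Big[e^{\mathrm i\langle\theta,\zeta_n'\rangle}\prod_{i<j}(1-\varphi_{ij})\Big]\to\exp\Big(-|\theta|^2/2-\int\varphi\,d\lambda\Big).$$

With $\varphi=1-e^{-f}$, this is convergence of the joint characteristic function and Laplace functional. $\square$

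### 4. Proof of theorem 3.1:

For $c\ne c_*$ the measure $P_{c,X}$ is carried by $\{W_cA=D_c\}$, which is a null set for $P_{*,X}$. Since $\omega_*=1$,

$$d_n=\frac{\Omega}{1+\Omega},\qquad\Omega=\sum_{c\ne c_*}\omega_c .$$

Put

$$m_n=\min_{t_i\ne t_j}\frac{n|X_i-X_j|^2}{|t_i-t_j|^2}=\min\{|h_c|^2:c\in\mathcal C,\ s_c=1\}.$$

Almost surely, $n^{4/p-1}m_n\le x$ holds exactly when $\Pi_n$ has a point in $\{|v|^2\le x|w|^2\}$. This set has $\lambda$-measure $\lambda_0x^{p/2}$, and its boundary is $\lambda$-null. The expected number of points of $\Pi_n$ in it with $|u|>L$ is at most $K\int_{|u|>L}g$. So lemma 5 gives, for every $p$,

$$(A.9)\quad P(n^{4/p-1}m_n>x)\to\exp(-\lambda_0x^{p/2}).$$

For the minimizing partition $c$ we have $\gamma_c\ge n^{p/2}/K$. Lemma 1 therefore gives

$$(A.10)\quad \log\Omega\ge\frac p2\log n-\frac12(1+o_P(1))\big(\sqrt{m_n}+O_P(1)\big)^2-O_P(1).$$

If $p\le4$, then $m_n=O_P(1)$ by (A.9), so $\Omega\to\infty$ in probability. This proves (a).

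Let $p\ge5$. By (A.9), $m_n/\log n\to\infty$ and $m_n/n\to0$ in probability. In particular $\psi_n(m_n)=m_n(1+o_P(1))$. By (A.2), $|h_c|^2\ge m_n$ for every $c\ne c_*$. For $0<\eta<1/2$, lemmas 3 and 4 give

$$
\begin{aligned}
(A.11)\quad \sum_{c\ne c_*}\omega_c(1+|h_c|^2)&\le O_P(1)\,e^{-(1-2\eta)\psi_n(m_n)/2}\sum_{c\ne c_*}\gamma_c(1+|h_c|^2)e^{-\eta\psi_n(|h_c|^2)/2}\\
&=O_P(n^{2q})\,e^{-(1-2\eta)\psi_n(m_n)/2}.
\end{aligned}
$$

As $\eta$ is arbitrary, (A.10) and (A.11) show that $-2\log d_n=m_n(1+o_P(1))$. Now (3.2) follows from (A.9).

We have $\tilde A_*-\hat B=\Delta_*\Gamma_0(A_0-\hat B)=O_P(n^{-1})$. By (A.5) and (A.11), $E_XA-\tilde A_*=o_P(n^{-1})$. So (2.3) gives $\tilde B-\hat B=O_P(n^{-1})$.

Under $P_{*,X}$ and given $\Lambda$, the matrix $H$ is normal with mean $o_P(1)$ and covariance $(I+o(1))\otimes\Lambda^{-1}$. The Wishart law of $\Lambda$ concentrates at $I$. Hence the law of $H$ under $P_{*,X}$ tends to $N(0,I)$ in total variation, in probability. Since $d_n\to0$, so does $Q_X$. $\square$

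### 5. Reduction to matchings for $p\le4$:

Assume the conditions of theorem 3.2 or 3.3. Let $\chi:[0,\infty]\to[0,1]$ be continuous and nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty]$. For a matching put

$$\chi_L(c)=\chi(|h_c|/L)\,\chi(|u_c|/L)\,\chi\big(1/(L|\det T_c|)\big),$$

and put $\chi_L(c)=0$ for all other $c$. We claim that

$$(A.12)\quad n^{-2q}\sum_{c\in\mathcal C}\omega_c(1+|h_c|^2)=O_P(1)$$

and that, for every $\delta>0$,

$$(A.13)\quad \lim_{L\to\infty}\limsup_nP\Big(n^{-2q}\sum_{c\in\mathcal C}(1-\chi_L(c))\,\omega_c(1+|h_c|^2)>\delta\Big)=0 .$$

The term $c_*$ is negligible. By lemma 3 it suffices to treat the other terms with $\omega_c$ replaced by $\bar\omega_c=\gamma_c\Psi_ce^{-\psi_n(|h_c|^2)/4}$. Lemma 4 gives $E\bar\omega_c(1+|h_c|^2)\le K$. This proves (A.12), and it shows that the partitions which are not matchings contribute $O_P(n^{-1})$. Three classes of matchings remain.

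(i) *$|h_c|>L$.* By (A.8), the expectation of each term tends to zero as $L\to\infty$, uniformly in $c$ and in large $n$.

(ii) *$|u_c|>L$.* In the proof of lemma 4, exchange the roles of the two members of each pair. The expectation of each term is then at most $K\int_{|u|>L}\prod_{l=1}^qg_1(u_l)\,du$, which tends to zero.

(iii) *$|\det T_c|<1/L$.* For $p\le3$ there are at most $\rho_n(1/L)n^{2q}$ such terms, and (C4) applies. For $p=4$, by (i) we need only consider terms with $|h_c|\le L'$, for a large fixed $L'$. Here $\gamma_c\ge n^{2q}L^4/K$, so (A.8) gives $P(|h_c|\le L')\le KL'^{4q}L^{-4}n^{-2q}$. The probability that any such term exists is at most $KL'^{4q}L^{-4}$, which tends to zero as $L\to\infty$.

This proves (A.13).

For a matching, $T_c$ is invertible and $H=h_c-\zeta_n$ holds $P_{c,X}$-almost surely. For fixed $L$, lemma 1 gives, on $\{\chi_L(c)>0\}$,

$$(A.14)\quad \omega_c=(1+o_P(1))\,a^{-q}n^{qp/2}|\det T_c|^{-p}e^{(|u_c|^2-|h_c-\zeta_n|^2)/2}.$$

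For a test function $f$ and $z\in R^{q\times p}$ define

$$\Phi_n(f)=a^qn^{-2q}\sum_{c\in\mathcal C}\omega_cE_{c,X}f(H),$$

$$\Phi_{n,L}(f,z)=n^{-q(2-p/2)}\sum_{c\text{ matching}}\chi_L(c)\,|\det T_c|^{-p}e^{(|u_c|^2-|h_c-z|^2)/2}f(h_c-z).$$

Then $\int f\,dQ_X=\Phi_n(f)/\Phi_n(1)$. By (A.5) and (A.12)–(A.14), $\Phi_n(f)=O_P(1)$ and

$$(A.15)\quad \lim_{L\to\infty}\limsup_nP\big(|\Phi_n(f)-\Phi_{n,L}(f,\zeta_n)|>\delta\big)=0\qquad(\delta>0).$$

### 6. Proof of theorem 3.2:

For $p=4$ the power of $n$ in $\Phi_{n,L}$ disappears, and $n^{2/p}=\sqrt n$. A matching corresponds to $q$ points of $\Pi_n$ with disjoint index pairs. In terms of these points $|\det T_c|=|\det w|$, $h_c=w^{-1}v$ and $u_c=u$, whatever the signs $\sigma_{ij}$.

The summand of $\Phi_{n,L}$ is a symmetric continuous function of the $q$ points and is jointly continuous in $z$. It vanishes unless all the points lie in a fixed compact set, and it vanishes if two of them coincide. By the second part of lemma 5, the restriction to disjoint pairs can be dropped with probability tending to one. The sum is then $1/q!$ times an integral with respect to $\Pi_n^{\otimes q}$, which is continuous in $(z,\Pi_n)$. Lemma 5 gives, jointly with $\zeta_n$ and for finitely many $f$,

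$$\Phi_{n,L}(f,\zeta_n)\Rightarrow\Phi^L(f)=\sum_\xi\chi_L(\xi)\,|\det w_\xi|^{-4}e^{(|u_\xi|^2-|h_\xi-\zeta|^2)/2}f(h_\xi-\zeta),$$

where $\chi_L(\xi)$ is defined in the same way as $\chi_L(c)$.

Take $f_0=1+|h|^2$. By (A.14), $\Phi_{n,L}(f_0,\zeta_n)\le2\Phi_n(f_0)$ with probability tending to one. Since $\Phi_n(f_0)$ is tight, the variables $\Phi^L(f_0)$ are tight in $L$. They increase with $L$, so their limit is finite almost surely. By dominated convergence, $\Phi^L(f)\to\Phi(f)$ almost surely, where $\Phi(f)$ is the same sum without $\chi_L$. With (A.15) and Theorem 3.2 of Billingsley (1999) we obtain $\Phi_n(f)\Rightarrow\Phi(f)$, again jointly.

The distribution $\nu$ has covariance $2I$, so $\lambda$ gives infinite mass to $\{w\notin V\}$ for every proper subspace $V$. Hence the $w$-components of $\Pi$ span $R^q$ almost surely, and $\Phi(1)>0$.

For each fixed value of $\zeta$, the map $(w,v,u)\mapsto(w,v-w\zeta,u)$ preserves $\lambda$ and replaces $h_\xi$ by $h_\xi-\zeta$. The image of $\Pi$ is therefore a Poisson process with intensity $\lambda$, independent of $\zeta$. In terms of this process $\Phi(f)=\sum_\xi\gamma_\xi f(h_\xi)$. This proves the finiteness assertion and (a).

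Taking the coordinates of $h$ as test functions and using (2.3) gives (3.5). Suppose that $M(\Pi)=\sum_\xi\gamma_\xi h_\xi$ vanishes almost surely. The Mecke equation (Last and Penrose (2017), Theorem 4.1) states that

$$E\sum_{x\in\Pi}F(x,\Pi)=\int EF(x,\Pi+\delta_x)\,\lambda(dx)\qquad(F\ge0).$$

Apply it to the indicator that the series $M$ fails to converge absolutely to zero. It follows that $M(\Pi+\delta_x)=0$ almost surely, for $\lambda$-almost all $x=(w,v,u)$. Every $\xi$ containing $x$ satisfies $wh_\xi=v$. Hence

$$0=w\,\{M(\Pi+\delta_x)-M(\Pi)\}=v\sum_{\xi\ni x}\gamma_\xi .$$

If $w\ne0$, the last sum is positive almost surely, because $w$ can be completed to a basis by $w$-components of $\Pi$. This is a contradiction, since $\{w\ne0,\ v\ne0\}$ has positive $\lambda$-measure. So $P(Y\ne0)>0$. As $P(|\zeta+y|\le x)<P(|\zeta|\le x)$ for every fixed $y\ne0$, conditioning on $Y$ completes the proof of (b).

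For fixed $L$, the number of $c$ with $\chi_L(c)>0$ is $O_P(1)$ by lemma 5, and each of them gives a point mass for $H$. By (A.13) and $\Phi_n(1)\Rightarrow\Phi(1)>0$, the posterior mass of all other partitions is below $\delta$ with probability at least $1-\delta/2$, for large $L$ and $n$. This proves (c). $\square$

### 7. Proof of theorem 3.3:

Fix $L$ and $z$. In the expectation of a term of $\Phi_{n,L}(f,z)$, use $u=u_c$ and $h=h_c$ as variables. The Jacobian is $n^{-qp/2}|\det T_c|^p$, and the density of the $2q$ observations is $\prod_lg(u_l)\,g(u_l-n^{-1/2}(T_ch)_l)$. As in lemma 5, the second factors may be replaced by $g(u_l)$. Thus

$$(A.16)\quad E\Phi_{n,L}(f,z)=b_{n,L}\int\chi(|h|/L)\,e^{-|h-z|^2/2}f(h-z)\,dh+o(1),$$

where

$$b_{n,L}=n^{-2q}\sum_{c\text{ matching}}\chi\big(1/(L|\det T_c|)\big)\int\chi(|u|/L)\,e^{|u|^2/2}\prod_lg(u_l)^2\,du .$$

These constants are bounded in $n$ and $L$, since $\beta>1/2$. They are nondecreasing in $L$. For large $L$ we have $\liminf_nb_{n,L}>0$, because $\nu^{\otimes q}(\det\ne0)>0$.

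We next bound the variance. Each term is at most $Kn^{-q(2-p/2)}$ in absolute value, and its absolute mean is at most $Kn^{-2q}$. It vanishes unless the two members of each pair are within $Kn^{-1/2}$ of each other. Terms with disjoint sets $N_c$ are independent. The products of the means of the remaining pairs of terms add up to $O(n^{-1})$.

Consider two matchings whose pairs together form a graph with $b<4q$ vertices and a spanning forest of $m$ edges. Then $m\le2q$ and $b\le2m$. There are $O(n^b)$ such configurations, and both terms are nonzero with probability at most $Kn^{-mp/2}$. Their contribution to the second moment is of order $n^{\alpha}$, where

$$\alpha=b-mp/2-2q(2-p/2)=(b-2m)+(2-p/2)(m-2q).$$

Both summands on the right are nonpositive, and they vanish together only if $b=4q$. So $\alpha<0$, and the variance tends to zero.

Thus (A.16) holds in probability without the expectation. It holds uniformly for $z$ in compact sets, because $e^{-|h-z|^2/2}f(h-z)$ is uniformly continuous on compact sets and the sum of the remaining factors has bounded mean. We may therefore put $z=\zeta_n$.

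As $L\to\infty$, the integral in (A.16) tends to $(2\pi)^{qp/2}Ef(\zeta)$, uniformly for $z$ in compact sets. By (A.15), $\Phi_n(1)$ is bounded away from zero in probability and $\Phi_n(f)/\Phi_n(1)\to Ef(\zeta)$. The last assertion follows from (2.3). $\square$

### 8. Proof of theorem 3.4:

In each case

$$\sum_c\omega_c(1+|h_c|^2)\Big/\sum_c\omega_c=O_P(1).$$

For $p\ge5$ this follows from (A.11). For $p\le4$ it follows from (A.12), since $\Phi_n(1)$ is bounded away from zero in probability. By (A.5),

$$E_X\big[n|A-\hat B|^2+\mathrm{tr}\Lambda^{-1}\big]=O_P(1).$$

The first two assertions follow from (2.3) and (2.4), because $\kappa=O(n^{-1})$ and $\bar t\to0$.

By (2.5), the bounded Lipschitz distance between $\tilde P_i$ and the empirical distribution of $X_j+(z_i-z_j)B$, $j\le n$, is at most

$$2\kappa+2\tau E_X|(A-B)^{(1)}|=O_P(n^{-1/2}).$$

That empirical distribution is the empirical distribution of the errors, shifted by $z_iB$. Its distance from $P_i$ does not depend on $i$ and tends to zero in probability. $\square$

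### 9. Proof of remark 2:

Choose $x_m\in R^p$ with $|x_m|^2=2^mm^{-3}$. For all large $m$, spread mass $m2^{-m}$ uniformly on each of the two balls of radius $m^{-2}$ about $\pm x_m$. Spread the remaining mass uniformly on the unit ball. The density is bounded and symmetric, and its second moment is finite because $\sum m^{-2}<\infty$. For $b<4$,

$$\int|x|^bg^2\le K+K\sum_m m^{2+2p}\,2^{-m(2-b/2)}<\infty .$$

A fixed linear transformation makes the covariance $I$ and changes only constants.

By (C1) there are two groups of design points, a fixed positive distance apart, each containing a positive proportion of the sample. Let $n=2^m$. The expected number of errors from each group in the ball about $x_m$ is at least $m/K$. With probability tending to one, this ball therefore contains an error from each group. The partition joining these two indices satisfies

$$|u_c|^2\ge nm^{-3}/K,\qquad|h_c|^2\le Knm^{-4},\qquad\gamma_c\ge1 .$$

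Lemma 1 gives $\omega_c\to\infty$, and hence $d_n\to1$, in probability. $\square$
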